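# Linear Convergence of Disturbed Fejér Processes with Envelope Step Control on Sharp Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nurminski's envelope rule reduces the disturbance of a Fejér process whenever the convex hull of the recent directions comes within a given tolerance of the origin. Its linear convergence, so far observed only in experiments, is proved for Lipschitz convex problems with sharp minima and for a class of variational inequalities with a sharp solution. The Fejér operators must contract the distance to the feasible set, and the tolerance must be a constant below the sharpness constant. The reduction factor is arbitrary if the feasible set is a convex body or the projection is exact; otherwise, a lower bound on the factor or on the length of a stage is imposed. Examples show that the linear rate can be lost for vanishing tolerances and for general sharp attractants. A second rule is shown to converge linearly for every bounded sharp attractant without using objective values or any constant of the problem. With this rule, the parallel decomposition method converges linearly on every solvable linear program.

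**Keywords:** Fejér processes, attractants, envelope step control, sharp minimum, linear convergence, decomposition of optimization problems.

## INTRODUCTION

It was shown in [1] that a diminishing disturbance can steer a Fejér process to the solutions of an optimization problem. The resulting methods handle the constraints separately and in parallel. Their weakness, pointed out at the end of [1], is the slow convergence caused by the conditions $\lambda_s\to0$, $\sum\lambda_s=\infty$ on the step multipliers.

As a remedy, Nurminski [2, 3] proposed the envelope rule. The multiplier is held fixed until the convex hull of the directions generated with it nearly contains the origin, and is then multiplied by a factor $q<1$. He proved convergence and reported experiments in which the rate was linear. We know of no proof of a rate.

The difficulty is that the directions can surround the origin while the solution is still far away. If this happens regularly, the step falls behind the distance that remains to be covered, and the linear rate is lost. For general attractants, this does occur (Example 3). Our main result, Theorem 1, says that it cannot occur for sharp convex problems: the distance to the solution set stays within a constant multiple of the step. The reason is geometric. While a steepest descent curve of a sharp convex function gets $e^L$ times closer to the solution set, it turns about that set by only $O(\sqrt L)$ radians (Lemma 3). Premature reductions are therefore too rare to matter.

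For a linear rate, the tolerance in Theorem 1 must be a constant below the sharpness constant, and our bound on the rate can be exponential in the condition number. Theorem 2 removes both drawbacks by modifying the rule. It gives an explicit bound for every iterate after an initial period of polynomial length.

Linear rates for sharp problems are classical when the optimal value [4] or the condition number [5, 6] is known. Adaptive restart schemes [7–10] weaken these requirements, but rely on objective values or a prescribed accuracy. The usual step rules for hybrid steepest descent and random projections [11, 12] are of the slowly diminishing type. Three of our ingredients have precedents. Monotonicity of a Rayleigh quotient, which we use in Lemma 3, is known for gradient flows of homogeneous convex functionals [13]. The rule of Theorem 2 borrows the doubling of an unknown parameter from [7] and the use of displacement as a diagnostic from [14].

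## 1. NOTATION AND DEFINITIONS

Let $E$ be a finite-dimensional Euclidean space, and let $Z\subset V\subset E$ be nonempty closed convex sets. The distance to a set $A$ and the projection onto it are denoted by $\rho(\cdot,A)$ and $\Pi_A$. Linear convergence to $x^*$ means that $\|x^s-x^*\|\le C\tau^s$ for some $C$ and $\tau<1$. We study the process

$$x^{s+1}=F_s(x^s-\lambda_sg^s),\qquad g^s\in\Gamma(x^s),\quad \lambda_s>0,\quad s=0,1,\dots,\tag{1}$$

where $\Gamma$ is a point-to-set mapping with nonempty values. The attractant of [1] is $-\Gamma$.

**Definition 1.** The operators $F_s:E\to E$ are called *regular Fejér* if there is $\alpha\in[0,1)$ such that, for all $s$, $y\in E$, and $v\in V$,

$$\|F_s(y)-v\|\le\|y-v\|,\qquad \rho(F_s(y),V)\le\alpha\rho(y,V).\tag{2}$$

The exact projection has $\alpha=0$. Operators that decompose the constraints are treated in Section 4.

**Definition 2.** The mapping $\Gamma$ is called *sharp*, with constants $0<\mu\le G$, if, for all $x\in E$, $g\in\Gamma(x)$, and $z\in Z$,

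$$\|g\|\le G,\qquad \langle g,x-z\rangle\ge\mu\rho(x,Z)-2G\rho(x,V).\tag{3}$$

**Definition 3.** A sharp mapping $\Gamma$ *has a convex model* if there is a convex $G$-Lipschitz function $f$ on $E$ such that $f=0$ on $Z$, $f\ge\mu\rho(\cdot,Z)$ on $V$, and

$$\langle g,x-y\rangle\ge f(x)-f(y)-\varepsilon(\rho(x,Z))\bigl(\|x-y\|+\rho(x,Z)\bigr)\tag{4}$$

for all $x,y\in E$ and $g\in\Gamma(x)$. Here, $\varepsilon(t)\ge0$ is nondecreasing and tends to zero as $t\to+0$.

The main example is $\Gamma=\partial f$ for a convex $G$-Lipschitz function $f$ with the first two properties. Then (4) holds with $\varepsilon=0$, and (3) follows from $\langle g,x-z\rangle\ge f(x)\ge f(\Pi_Vx)-G\rho(x,V)$.

The directions of process (1) are the vectors $d^s=(x^s-x^{s+1})/\lambda_s$.

**Definition 4.** Fix $\lambda_0>0$, $q\in(0,1)$, tolerances $\theta_m>0$, and an integer $j_0\ge1$. The *envelope rule* divides the iterations into stages $k_m\le s<k_{m+1}$, with $k_0=0$. In stage $m$, it sets $\lambda_s=h_m=\lambda_0q^m$. The index $k_{m+1}$ is the least $k\ge k_m+j_0$ such that

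$$\rho\bigl(0,\operatorname{co}\{d^{k_m},\dots,d^{k-1}\}\bigr)\le\theta_m.\tag{5}$$

The original rule corresponds to $j_0=1$.

Throughout, (2) and (3) are assumed to hold, and we write

$$a_s=\rho(x^s,V),\qquad D_s=\rho(x^s,Z),\qquad G_1=G/(1-\alpha).$$

Let $y^s=x^s-\lambda_sg^s$ and $n^s=(y^s-x^{s+1})/\lambda_s$, so that $d^s=g^s+n^s$. From (2), we obtain

$$\langle n^s,y^s-v\rangle\ge0\quad(v\in V),\qquad (1-\alpha)\rho(y^s,V)\le\lambda_s\|n^s\|\le2\rho(y^s,V),\tag{6}$$

$$a_{s+1}\le\alpha(a_s+G\lambda_s),\qquad \|x^{s+1}-x^s\|\le2a_s+3G\lambda_s.\tag{7}$$

If $j$ consecutive multipliers, starting from $\lambda_s$, do not exceed $h$, then

$$a_{s+j}\le\alpha^ja_s+G_1h.\tag{8}$$

**Lemma 1.** *Let $\lambda_s\le h$, $a_s\le Kh$, and $B\ge(G^2+4GK)^{1/2}$. Then, for all $z\in Z$,*

$$\|x^{s+1}-z\|^2\le\|x^s-z\|^2-2\mu\lambda_sD_s+B^2\lambda_sh,\tag{9}$$

$$D_{s+1}\le\max\{D_s-\mu\lambda_s/2,\ 2B^2h/\mu\}.\tag{10}$$

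**Proof.** To obtain (9), expand the right-hand side of $\|x^{s+1}-z\|^2\le\|y^s-z\|^2$ and use (3). Now take $z=\Pi_Zx^s$. If $D_s\ge B^2h/\mu$, then $D_{s+1}^2\le D_s^2-\mu\lambda_sD_s\le(D_s-\mu\lambda_s/2)^2$. Otherwise, $D_{s+1}^2\le2B^4h^2/\mu^2$, because $\mu\le B$. This proves (10).

## 2. CONVERGENCE OF FEJÉR PROCESSES WITH ENVELOPE STEP CONTROL

**Theorem 1.** *Let the operators $F_s$ be regular Fejér, and let $\Gamma$ be sharp and have a convex model. Apply the envelope rule with arbitrary $x^0$ and $\lambda_0$, and with $\theta_m\le\theta<\mu$ for all large $m$. Assume that either*

*(i) $\alpha^{j_0}<q$, or*

*(ii) $V$ is bounded and has an interior point.*

*Then all stages are finite, and there is a constant $C$, independent of $x^0$ and $\lambda_0$, such that, for all large $s$ and $m$,*

$$\rho(x^s,Z)\le C\lambda_s,\qquad k_{m+1}-k_m\le C\theta_m^{-2}.\tag{11}$$

*If $\theta_m=\theta$ for all large $m$, then $\{x^s\}$ converges linearly to a point of $Z$.*

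Tolerances $\theta_m\to0$ require no knowledge of $\mu$. For them, (11) says that accuracy $O(q^m)$ is reached in $O(\sum_{j<m}\theta_j^{-2})$ iterations. Thus, by letting $\theta_m$ decrease slowly, one comes arbitrarily close to a linear rate.

The proof rests on two lemmas. The first shows that infeasibility keeps pace with the step.

**Lemma 2.** *Under the assumptions of Theorem 1, all stages are finite, and $a_s\le K\lambda_s$ for all large $s$, where $K$ does not depend on $x^0$ or $\lambda_0$.*

**Proof.** Suppose that stage $m$ is infinite. Then $a_s$ is bounded by (8), and (9) gives $\|x^s\|=O(\sqrt s)$. The mean of the first $j$ directions of the stage is $(x^{k_m}-x^{k_m+j})/(jh_m)$, which tends to zero. So (5) eventually holds, a contradiction. It follows that $\lambda_s\to0$ and, by (7), $a_s\to0$.

Put $b_m=a_{k_m}/h_m$. By (8), $a_s/\lambda_s\le b_m+G_1$ in stage $m$, so it suffices to bound $\limsup b_m$. In case (i), we have $qb_{m+1}\le\alpha^{j_0}b_m+G_1$, whence $\limsup b_m\le G_1/(q-\alpha^{j_0})$.

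In case (ii), let $V$ contain the ball of radius $r$ about $\bar v$, and put $R=\operatorname{diam}V+1$. Choose $M\ge G$ so that

$$\alpha(1+G/M)\le(1+\alpha)/2,\qquad r(1-\alpha)(M-G)>4GR.$$

Let $m$ be large, and suppose that $a_s\ge Mh_m$ throughout stage $m$. By (7), within this stage, $a_{s+1}\le(1+\alpha)a_s/2$ and $\|x^{s+1}-x^s\|\le5a_s$. Hence,

$$\|y^s-x^{k_m}\|\le\Bigl(1+\frac{10}{1-\alpha}\Bigr)a_{k_m}\le\frac r2.$$

Put $w=x^{k_m}-\bar v$, so that $\|w\|\le R$. By (6), $\langle n^s,y^s-\bar v\rangle\ge r\|n^s\|$ and $\|n^s\|\ge(1-\alpha)(M-G)$. Therefore, for every $s$ in the stage,

$$\langle d^s,w\rangle\ge r\|n^s\|/2-GR>GR\ge\theta_m\|w\|.$$

This contradicts (5). Thus, $a_s<Mh_m$ for some $s$ in the stage, and (8) gives $b_{m+1}\le(M+G_1)/q$. The lemma is proved.

For a convex Lipschitz function $\psi$, the inclusion $\dot X\in-\partial\psi(X)$ has a Lipschitz solution from every initial point, and $\frac d{dt}\psi(X)=-\|\dot X\|^2$ almost everywhere [15, Chapter III]. The next lemma bounds the rotation of this solution about the set of minimizers.

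**Lemma 3.** *Let $\psi$ be convex and $\Lambda$-Lipschitz, with $\psi=0$ on $Z$ and $\psi\ge\mu\rho(\cdot,Z)$ on $E$. Put $\kappa=\Lambda/\mu$. For a solution $X$ with $X(0)\notin Z$, define*

$$D(t)=\rho(X(t),Z),\qquad u(t)=\frac{X(t)-\Pi_ZX(t)}{D(t)}.$$

*Then, for every $L>0$, there is $T\le D(0)/\mu$ such that $D$ decreases on $[0,T]$, $D(T)=e^{-L}D(0)$, and*

$$\int_0^T\|\dot u\|\,dt\le\sqrt{L\ln\kappa}.\tag{12}$$

**Proof.** All derivatives are taken almost everywhere. Write $-\dot X=cu+w$ with $w\perp u$. The subgradient inequality at the point $\Pi_ZX$ gives $c\ge\psi/D\ge\mu$. Since $\dot D=-c$, the required $T$ exists. Moreover,

$$\frac d{dt}\ln\frac\psi D=-\frac{c^2+\|w\|^2}\psi+\frac cD\le-\frac{\|w\|^2}\psi.$$

The quotient $\psi/D$ lies in $[\mu,\Lambda]$. Consequently,

$$\int_0^T\frac{\|w\|^2}\psi\,dt\le\ln\kappa,\qquad \int_0^T\frac\psi{D^2}\,dt\le\int_0^T\frac cD\,dt=L.$$

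The mapping $x\mapsto x-\Pi_Zx$ is nonexpansive, so the derivative of $Du$ has norm at most $\|\dot X\|$. Since $\dot u\perp u$, this means that $c^2+D^2\|\dot u\|^2\le c^2+\|w\|^2$. Thus, $\|\dot u\|\le\|w\|/D$, and (12) follows from the Cauchy–Schwarz inequality.

**Proof of Theorem 1.** Discarding finitely many stages, we may assume that $a_s\le K\lambda_s$ and $\theta_m\le\theta$ always hold. Put

$$\Lambda=2K+3G,\qquad\kappa=\Lambda/\mu,\qquad\gamma=(\mu-\theta)/\Lambda.$$

By (6) and (7), $\|n^s\|\le\Lambda$ and $\|d^s\|\le\Lambda$. Lemma 1 applies with $h=\lambda_s$ and $B=\Lambda$.

*Step 1. The directions are approximate subgradients.* By (6),

$$\langle d^s,x^s-v\rangle\ge\langle g^s,x^s-v\rangle-G\Lambda\lambda_s,\qquad v\in V.\tag{13}$$

Since $G\le\Lambda/3$ and $K\le\Lambda/2$, inequality (3) yields

$$\langle d^s,x^s-z\rangle\ge\mu D_s-\Lambda^2\lambda_s,\qquad z\in Z.\tag{14}$$

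Let $f$ be the convex model, and define

$$\psi(x)=\min_{v\in V}\{f(v)+\Lambda\|x-v\|\}.$$

This function satisfies the assumptions of Lemma 3. Taking $v=\Pi_Vx^s$ shows that $\psi(x^s)\le f(x^s)+(G+\Lambda)K\lambda_s$.

Given $y\in E$, let $v$ attain the minimum defining $\psi(y)$. Then $\Lambda\|y-v\|\le\psi(y)\le\Lambda\rho(y,Z)$, so $\|x^s-v\|\le2\|x^s-y\|+D_s$. Combine (13), (4), and the inequality $\langle d^s,v-y\rangle\ge-\Lambda\|y-v\|$. Since $G\Lambda+(G+\Lambda)K\le\Lambda^2$, we obtain

$$\langle d^s,x^s-y\rangle\ge\psi(x^s)-\psi(y)-\Lambda^2\lambda_s-2\varepsilon(D_s)\bigl(\|x^s-y\|+D_s\bigr).\tag{15}$$

*Step 2. We have $D_s\to0$.* If $\sum\lambda_s=\infty$, this follows from (10), because $\lambda_s\downarrow0$. Otherwise, $x^s$ converges to some $\bar x$. With $z=\Pi_Z\bar x$, inequality (14) gives

$$\langle d^s,\bar x-z\rangle\ge\mu\|\bar x-z\|-o(1).$$

Applying this to the convex combinations supplied by (5), we find $\theta\|\bar x-z\|\ge\mu\|\bar x-z\|$. Hence, $\bar x\in Z$.

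*Step 3. A large ratio of distance to step corrects itself.* Define

$$b=2\gamma^{-1}\sqrt{\ln\kappa}\,\ln(1/q),\qquad L=2\ln(4/q)+b^2,\qquad A=432\kappa\gamma^{-2}e^{2L},$$

and put $r_s=D_s/(\Lambda\lambda_s)$. We claim that, if $s_0$ is sufficiently large and $r_{s_0}\ge A$, then there is $s_1>s_0$ such that

$$r_{s_1}\le r_{s_0}/2,\qquad r_s\le e^Lr_{s_0}\quad(s_0\le s\le s_1).\tag{16}$$

Write $\Delta=D_{s_0}$ and $h=\lambda_{s_0}$. Let $X$ be the solution from Lemma 3 with $X(0)=x^{s_0}$, and let $T\le\Delta/\mu$ correspond to the chosen $L$. Put $t_s=\sum_{s_0\le j<s}\lambda_j$, and interpolate the iterates by $x(t)=x^s-(t-t_s)d^s$ for $t_s\le t\le t_{s+1}$. The estimates below apply to those $t\le T$ at which $x(t)$ is defined.

Both curves have speed at most $\Lambda$. Hence, $\|x^s-X(t)\|+D_s\le4\kappa\Delta$ for $t_s\le t\le T$. Let $\bar\varepsilon=\sup_{s\ge s_0}\varepsilon(D_s)$. On $[t_s,t_{s+1}]$, inequality (15) and the inclusion $-\dot X\in\partial\psi(X)$ give

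$$\langle d^s,x(t)-X\rangle\ge\psi(x^s)-\psi(X)-2\Lambda^2h-8\bar\varepsilon\kappa\Delta,$$

$$\langle-\dot X,x(t)-X\rangle\le\psi(x^s)-\psi(X)+\Lambda^2h.$$

Subtracting the first inequality from the second bounds the derivative of $\frac12\|x-X\|^2$. Integration yields

$$\|x(t)-X(t)\|^2\le\Delta^2\Bigl(\frac{6\kappa}A+\frac{16\bar\varepsilon\kappa}\mu\Bigr).$$

By Step 2, $\bar\varepsilon\to0$ as $s_0\to\infty$. Thus, for large $s_0$,

$$\|x(t)-X(t)\|\le\eta:=\gamma e^{-L}\Delta/6.\tag{17}$$

Note also that $\Lambda h\le\Delta/A\le\eta$.

Let $t_s\le T$, and use (14) with $z=\Pi_ZX(t_s)$. Together with (17), it gives

$$D(t_s)\langle d^s,u(t_s)\rangle\ge\mu D(t_s)-3\Lambda\eta.$$

Since $D(t_s)\ge e^{-L}\Delta$, we conclude that

$$\langle d^s,u(t_s)\rangle\ge\mu-\Lambda\gamma/2.\tag{18}$$

Consider a stage with $k_m\ge s_0$ and $t_{k_{m+1}}\le T$. Suppose that the variation of $u$ on $[t_{k_m},t_{k_{m+1}}]$ is less than $\gamma/2$. Then (18) implies $\langle d^s,u(t_{k_m})\rangle>\mu-\Lambda\gamma=\theta$ throughout the stage, contrary to (5).

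Each such stage therefore uses at least $\gamma/2$ of the total variation in (12). So the multiplier is reduced at most $1+2\gamma^{-1}\sqrt{L\ln\kappa}$ times up to time $T$. For $t_s\le T$, it follows that

$$\frac h{\lambda_s}\le\frac1q\,e^{b\sqrt L}\le\frac1q\,e^{(L+b^2)/2}=\frac{e^L}4.\tag{19}$$

In particular, there is a last index $s_1$ with $t_{s_1}\le T$, and $T-t_{s_1}<h$. By (17),

$$D_{s_1}\le e^{-L}\Delta+\Lambda h+\eta\le2e^{-L}\Delta<\Delta,\qquad D_s\le2\Delta\quad(s_0\le s\le s_1).$$

These inequalities and (19) prove (16).

*Step 4. Conclusion.* Starting from a large index, construct a sequence of checkpoints as follows. If $r_s\ge A$ at a checkpoint $s$, the next checkpoint is the index given by (16). If $r_s<A$, the next checkpoint is $s+1$, and $r_{s+1}\le(A+1)/q$. Eventually, $r_s\le(A+1)/q$ at all checkpoints. By (16), for all large $s$,

$$r_s\le A_*:=e^L(A+1)/q.\tag{20}$$

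This is the first inequality in (11).

Now apply (9) with $z=\Pi_Zx^{k_m}$. Within stage $m$, it gives

$$\|x^{k_m+j}-x^{k_m}\|\le2D_{k_m}+\Lambda h_m\sqrt j.$$

For large $m$, the mean of the first $j$ directions thus has norm at most $\Lambda(2A_*/j+1/\sqrt j)$. Consequently,

$$k_{m+1}-k_m\le j_0+\lceil4A_*\Lambda/\theta_m+4\Lambda^2/\theta_m^2\rceil,$$

which proves the second inequality in (11).

If the tolerance is eventually constant, the stage lengths are bounded. Then $\lambda_s$ decreases geometrically, and so does the bound $\|x^{s+1}-x^s\|\le\Lambda\lambda_s$. Hence, $\{x^s\}$ converges linearly, and its limit is in $Z$ by Step 2. The theorem is proved.

The dimension of $E$ does not enter the constants. For $\theta\le\mu/2$, the quantity $A_*$ is polynomial in $\kappa$ when $\ln(1/q)\le1/\kappa$. For fixed $q$, our bound is $\exp(O(\kappa^2\ln\kappa))$, and we do not know whether this growth is unavoidable.

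The following examples, all with $j_0=1$, show the role of three assumptions of Theorem 1.

**Example 1** (the tolerance must be below $\mu$). Let $V=E=\mathbb R$, $F_s(y)=y$, $f(x)=\mu|x|$, and $\theta_m=\mu$. Every stage consists of one step. If $x^0>\mu\lambda_0/(1-q)$, the process converges to a point that is not a solution.

**Example 2** (vanishing tolerances can destroy the linear rate). Let $V=[0,1]$, $f(x)=x$, $F_s(y)=(y+\Pi_Vy)/2$, and $x^0<-\lambda_0$. Then $x^{s+1}=(x^s-\lambda_s)/2$ and $x^s<-\lambda_s$ for all $s$. The directions are negative and are halved at each step of a stage. At the start of each stage $m\ge1$, their modulus exceeds $(1/q-1)/2$. If $\theta_m\to0$, the stage lengths tend to infinity, and $|x^s|>\lambda_s=\lambda_0q^{o(s)}$.

**Example 3** (the convex model cannot be omitted). Fix any $q\in(0,1)$. Let $V=E=\mathbb C$, $Z=\{0\}$, $F_s(y)=y$, and $\Gamma(x)=e^{i\varphi}x/|x|$, with $\Gamma(0)$ the unit disk. This mapping is sharp with $\mu=\cos\varphi$ and $G=1$. Choose $\varphi\in[\pi/3,\pi/2)$ so that $c=e^{-24\mu}>q$. Let $\theta_m<\mu$ and $\lambda_0\le c|x^0|/2$.

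A step multiplies $x^s$ by $1-\tau e^{i\varphi}$, where $\tau=\lambda_s/|x^s|$. If $\tau\le1/2$, it rotates $x^s$ clockwise by an angle $\omega\in[\tau/2,2\tau]$, and $|x^{s+1}|\ge e^{-4\mu\omega}|x^s|$. A stage ends at the latest when its directions span the angle $\pi$, so its total rotation is less than $\pi+2<6$. By induction, throughout stage $m$,

$$|x^s|\ge c^{m+1}|x^0|,\qquad\tau\le(q/c)^m/2.$$

Since $\theta_m<1/2$, a stage cannot end before its directions span the angle $2\pi/3$. Stage $m$ therefore has at least $(c/q)^m$ steps. It follows that $|x^s|\ge c^2|x^0|s^{-p}$ for large $s$, where $p=\ln(1/c)/\ln(c/q)$.

## 3. STEP CONTROL WITHOUT THE SHARPNESS CONSTANT

The obstacles in these examples disappear if the test is applied to sums of directions, that is, to displacements, and if mistaken reductions can be undone.

Fix a positive function $\beta$. A *block* consists of $\ell$ consecutive steps with the same multiplier $h$. A block starting from $x^k$ is called *quiet* if

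$$\|x^{k+j}-x^k\|\le h\beta(\ell),\qquad 0\le j\le\ell.$$

**Definition 5.** The *displacement rule* proceeds in epochs with parameters $(N,p)$, initially $(1,2)$. An epoch consists of $N$ blocks with the multipliers $\lambda_02^{-i}$, $i=N,\dots,2N-1$. The last block, called the test, has length $Np$, and the others have length $p$.

- If the test is quiet, $N$ is doubled.
- Otherwise, $p$ is doubled. If $N<2p$ for the new value of $p$, then $N$ is reset to $1$.

The process always continues from its current point. Only the multipliers are controlled.

**Theorem 2.** *Let the operators $F_s$ be regular Fejér, and let $\Gamma$ be sharp. Enlarging $G$ if necessary, assume that $\rho(x^0,Z)\le\lambda_0G$. Put $B=6G/\sqrt{1-\alpha}$, and let $\ell_*$ be such that*

$$2B\sqrt\ell\le\beta(\ell)\le\mu\ell/16\qquad\text{for all real }\ell\ge\ell_*.\tag{21}$$

*Then, under the displacement rule, $\{x^s\}$ converges linearly to a point of $Z$, and*

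$$\rho(x^s,Z)\le\frac{4B^2\lambda_0}\mu\,2^{-s/(16\ell_*)}\qquad\text{for all }s\ge44\ell_*^2.\tag{22}$$

Two choices of $\beta$ are of interest. The function $\beta(\ell)=\ell^{3/4}$ uses no information about the problem and gives $\ell_*=\max\{(2B)^4,(16/\mu)^4\}$. If $G$ and $\alpha$ are known, one can take $\beta(\ell)=2B\sqrt\ell$, which gives

$$\ell_*=1024B^2/\mu^2=O\Bigl(\frac{G^2}{(1-\alpha)\mu^2}\Bigr).$$

For $\alpha=0$, the number of steps needed to halve the bound (22) then has the same order as for schedules tuned to $\mu$ [5, 6]. The price of not knowing $\mu$ is the initial period of $44\ell_*^2$ steps.

**Proof.** By (21), $\ell_*\ge1024B^2/\mu^2\ge1/(1-\alpha)$. Thus, $\alpha^\ell<3/8$ for $\ell\ge\ell_*$. Lemma 1 applies with $K=8G_1$ and the present $B$. Call $x^s$ *$h$-good* if

$$a_s\le4G_1h,\qquad D_s\le2B^2h/\mu.$$

By (7) and (10), steps with multipliers at most $h$ preserve this property. In particular, all iterates are $\lambda_0$-good. We need two facts about a block with multiplier $h$, even length $\ell\ge\ell_*$, and initial point $x^k$.

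(a) *If $x^k$ is $2h$-good, the block is quiet and its last point is $h$-good.* Indeed, $a_s\le8G_1h$ throughout the block. Inequalities (8) and (10) show that the last point is $h$-good. By (9) with $z=\Pi_Zx^k$,

$$\|x^{k+j}-x^k\|\le2D_k+Bh\sqrt\ell\le8B^2h/\mu+Bh\sqrt\ell\le2Bh\sqrt\ell\le h\beta(\ell).$$

(b) *If the block is quiet, its last point is $h$-good.* By quietness and (8),

$$a_k\le a_{k+\ell}+Gh\ell/16\le\alpha^\ell a_k+G_1h+Gh\ell/16,$$

so $a_k\le2G_1h+Gh\ell/8$. Since $(\ell/2)\alpha^{\ell/2}\le1/(1-\alpha)$, inequality (8) gives $a_{k+j}\le4G_1h$ for $\ell/2\le j\le\ell$. Applying (10) in the second half of the block, we obtain

$$D_{k+\ell}\le\max\{D_{k+\ell/2}-\mu h\ell/4,\ 2B^2h/\mu\}.$$

Quietness gives $D_{k+\ell}\ge D_{k+\ell/2}-\mu h\ell/8$. Hence, $D_{k+\ell}\le2B^2h/\mu$, which proves (b).

Put $H_N=\lambda_02^{1-N}$. Consider an epoch $(N,p)$ with $N>1$. The latest quiet test had multiplier $H_N$ and length $Np'/2$, where $2\le p'\le p$. All multipliers since then have been smaller. Therefore, by (b),

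$$Np'/2\ge\ell_*\quad\Longrightarrow\quad\text{all iterates of the epoch are }H_N\text{-good}.\tag{23}$$

Suppose that $p\ge\ell_*$. If $p'=p$, the premise of (23) holds. If $p'<p$, then $p$ was doubled without a reset, so $N\ge2p$, and the premise holds again. For $N=1$, the iterates are $H_1$-good in any case. Applying (a) to the successive blocks, we see that the test of the epoch is quiet. Thus, $p$ is doubled only when $p<\ell_*$, and always $p\le2\ell_*$.

It remains to count steps. An epoch has fewer than $2Np$ steps. Between resets, the product $Np$ doubles with each epoch. So a run of epochs that begins at the start or just after a reset, and ends with $(N,p)$, has fewer than $4Np$ steps.

If such a run is ended by a reset, then $N<4p$ and $p<\ell_*$, and the run has fewer than $16p^2$ steps. Different runs end with different powers of two $p$. Together, all runs ended by resets have fewer than $22\ell_*^2$ steps.

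Hence, a step $s$ in an epoch $(N,p)$ satisfies $s<22\ell_*^2+8N\ell_*$. For $s\ge44\ell_*^2$, this gives $N>s/(16\ell_*)>2\ell_*$. By (23), $x^s$ is $H_N$-good, which proves (22). Finally, (7) gives

$$\|x^{s+1}-x^s\|\le11G_1H_N\le22G_1\lambda_02^{-s/(16\ell_*)},$$

so the sequence converges linearly. The theorem is proved.

## 4. APPLICATION: DECOMPOSITION OF CONSTRAINTS AT A LINEAR RATE

Let $V=\bigcap_{i=1}^IV_i$, where the sets $V_i$ are closed and convex, and let $\Pi_i$ be the projection onto $V_i$. As in [1], we use only these projections. We consider three operators:

- the projection onto a farthest set $V_i$;
- the parallel operator $\sum_iw_i\Pi_i$, where $\sum_iw_i=1$ and $w_i\ge w>0$;
- the cyclic operator $\Pi_I\cdots\Pi_1$.

The choice of operator, the weights, and the order of the sets may vary with $s$. The following lemma is standard (cf. [16]).

**Lemma 4.** *Suppose that the $V_i$ are polyhedra, or that $V$ is bounded and has an interior point. Then these operators are regular Fejér.*

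**Proof.** Put $\delta=\max_i\rho(y,V_i)$. There is a constant $\chi\ge1$ such that $\rho(y,V)\le\chi\delta$ for all $y$. For polyhedra, this is Hoffman's bound [17].

In the second case, let $V$ lie between the balls of radii $r$ and $R$ about $\bar v$, and let $\delta>0$. The point $v=(ry+\delta\bar v)/(r+\delta)$ is a convex combination of $\Pi_iy$ and $\bar v+r(y-\Pi_iy)/\delta$. It therefore belongs to every $V_i$. Since $\|y-v\|=\delta\|v-\bar v\|/r$, we can take $\chi=R/r$.

The inequality $\|\Pi_iy-v\|^2\le\|y-v\|^2-\rho(y,V_i)^2$, valid for $v\in V$, implies

$$\|F(y)-v\|^2\le\|y-v\|^2-c\delta^2.$$

Here, $c=1$, $w$, and $1/I$ for the three operators, respectively. In the cyclic case, we use the fact that the lengths of the $I$ displacements sum to at least $\delta$. Taking $v=\Pi_Vy$ gives (2) with $\alpha^2=1-c/\chi^2$.

**Corollary 1.** *Under the assumptions of Lemma 4, let $f$ be convex and $G$-Lipschitz on $E$. Suppose that its set $Z$ of minimizers on $V$ is nonempty and that, for some $\mu\in(0,G]$,*

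$$f(v)-\min_Vf\ge\mu\rho(v,Z),\qquad v\in V.\tag{24}$$

*Consider the method $x^{s+1}=F_s(x^s-\lambda_sg^s)$, $g^s\in\partial f(x^s)$, with any of the three operators and arbitrary $x^0$ and $\lambda_0>0$. It converges linearly to a minimizer under either of the following rules:*

*(1) the envelope rule with a constant tolerance $\theta\in(0,\mu)$, provided that (i) or (ii) of Theorem 1 holds;*

*(2) the displacement rule with $\beta(\ell)=\ell^{3/4}$.*

**Proof.** The mapping $\partial f$ is sharp and has the convex model $f-\min_Vf$. Apply Lemma 4 and Theorems 1 and 2.

Condition (24) is the weak sharp minimum property. It holds whenever a convex piecewise linear function attains its minimum on a polyhedron [18]. Part (2) therefore covers every solvable linear program, including degenerate programs and those with unbounded solution sets. Part (1) covers the original envelope rule, with any $q$ and any sufficiently small constant tolerance, on every linear program whose feasible set is a polytope with an interior point.

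In one case, vanishing tolerances also give a linear rate. Let $V=E$, let $f$ be a maximum of finitely many affine functions that attains its minimum, and let $g^s$ be the gradient of an active piece. The left-hand side of (5) then takes only finitely many values. So the rule with any $\theta_m\to0$ eventually coincides with the rule with a small constant tolerance, and Theorem 1 applies.

Finally, a mapping with a convex model need not be a subdifferential.

**Corollary 2.** *Let $\Gamma$ be sharp with $Z=\{z\}$ and have a closed graph. Suppose that it is submonotone at $z$ in the sense of [19], that is,*

$$\langle g-g',x-z\rangle\ge-o(\|x-z\|)\qquad(x\to z),$$

*uniformly in $g\in\Gamma(x)$ and $g'\in\Gamma(z)$. Then $\Gamma$ has a convex model. Thus, under the remaining assumptions of Theorem 1, the envelope rule with a constant tolerance $\theta<\mu$ converges linearly to $z$.*

**Proof.** Put $f(x)=\max_{g'\in\Gamma(z)}\langle g',x-z\rangle$. This function is convex and $G$-Lipschitz. For $v\in V$, apply (3) at $z+t(v-z)$, divide by $t$, and let $t\to+0$. Since the graph is closed, we obtain $f(v)\ge\mu\|v-z\|$.

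Closedness and boundedness also give $\rho(g,\Gamma(z))=o(1)$ as $x\to z$, uniformly in $g\in\Gamma(x)$. Together with submonotonicity, this yields

$$\langle g,y-z\rangle\le f(y)+o(1)\|y-z\|,\qquad\langle g,x-z\rangle\ge f(x)-o(1)\|x-z\|.$$

Subtracting the first inequality from the second gives (4).

Submonotonicity holds for all monotone mappings and for all continuous single-valued ones. For a monotone mapping with a closed graph and values bounded by $G$, condition (3) follows from

$$\max_{g'\in\Gamma(z)}\langle g',v-z\rangle\ge\mu\|v-z\|,\qquad v\in V,$$

which says that $z$ is a sharp solution of the variational inequality. Such inequalities can therefore be solved at a linear rate by the same decomposition methods.
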